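# Dimension-Free Local Stability of ICA-FX and Its Application to On-Line Feature Extraction

Claude

*Autonomous unpublished manuscript*

**Abstract**

ICA-FX extracts $M$ features from $N$ inputs for a problem with $N_c$ classes. It runs natural gradient independent component analysis (ICA) with the class labels as additional inputs. Kwak gave a sufficient condition for the local stability of its mean field in a fixed dimension. We find the necessary and sufficient condition for linear stability and show that it controls the algorithm uniformly in the dimension. We assume activations with bounded Lipschitz derivatives, bounded sixth moments, bounded class means, no very rare class, comparable learning rates, and a fixed margin in the condition. The basin of attraction then contains an operator norm ball whose radius does not depend on $N$, $M$ or $N_c$. Started in this ball with suitably decreasing learning rates, the on-line rule converges with any prescribed probability below one, and its error at step $t$ is $O(\sqrt{d/t})$. For symmetric sources and odd activations, or for a centred form of the rule, $d=N+MN_c^2$. Exponential tails reduce this to $N+MN_c\log N_c$, which is minimax optimal apart from the factor $\log N_c$. Without symmetry or centring the term $N$ becomes $N^2$, and the original rule cannot in general avoid this loss.

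*Key words:* ICA, feature extraction, stability, basin of attraction, on-line learning, sample complexity

## 1 Introduction

Linear subspace methods are a standard way to reduce the dimension of a classification problem. Principal component analysis and Fisher's linear discriminant rely on second order statistics. ICA also uses higher order statistics, but it ignores the labels. ICA-FX combines the two kinds of information. It was introduced for two classes by Kwak and Choi [1] and extended to many classes by Kwak [2], who applied it to face recognition.

The local stability of natural gradient ICA is well understood in a fixed dimension. Amari, Chen and Cichocki [3] found the exact condition; see also Cardoso [4] and the recent account by Forré [5]. The theorem of [2] shows that this condition remains sufficient for ICA-FX. Such results concern the derivative of the mean field at one point. They do not say how the basin of attraction, the admissible learning rate or the number of examples depends on the size of the problem.

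The role of the dimension has been studied for other ICA procedures. The limiting dynamics in [6], [7] and [8] describe one component or a fixed number of components. The closest finite sample result is that of Li and Jordan [9]. From a warm start, their on-line kurtosis rule estimates one component with error $\sqrt{N/t}$ up to logarithmic factors. They assume whitened data and sources with Gaussian-type tails and a common fourth moment. Auddy and Yuan [10] show that $\sqrt{N/t}$ is the minimax rate for the columns of the mixing matrix. Their tractable batch estimator needs no warm start but uses about $N^2$ examples. Bi et al. [11] obtain a linear sample size in a different model, where the source variances change between environments.

In this paper the theorem of [2] is strengthened in three ways, under the regularity assumptions (A1)–(A4) of Section 3.

1. Its sufficient condition is replaced by the exact condition for linear stability, which is strictly weaker.
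2. When this condition holds with a fixed margin, the basin of attraction contains an operator norm ball of dimension-free radius.
3. From this ball, the stochastic rule itself converges. For fixed $M$ and $N_c$, and under symmetry or centring, one pass through $O(N/\varepsilon^2)$ examples gives the whole $N\times N$ weight matrix to relative accuracy $\varepsilon$ in operator norm, with any fixed confidence.

The last bound has no logarithmic factor and needs no whitening. Standard natural gradient ICA is the case $M=0$, and to our knowledge the second and third results are new in that case too. All the convergence results are local: we do not show how to reach the ball.

Section 2 reviews the algorithm, and Section 3 states the theorem. Examples and lower bounds are given in Section 4, and conclusions in Section 5. The proofs are in the appendices.

## 2 Review of ICA-FX

Let $N\ge2$, $N_c\ge2$ and $0\le M\le N$. Class $l$ has probability $p_l$. The standardized 1-out-of-$N_c$ code $\boldsymbol c$ has coordinates

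$$c_l=\frac{\mathbf 1\{\text{class}=l\}-p_l}{\sqrt{p_l(1-p_l)}}.$$

**(Mixing)** The observation is $x=As+B\boldsymbol c$, where $A$ is nonsingular. The $N$ sources $s_i$ have mean zero and are independent of one another and of the class.

**(Unmixing)** The features are $f=Wx$ and the outputs are $u=Wx+V\boldsymbol c$. Only the first $M$ rows of $V$ may be nonzero. Let $P$ be the projection on the first $M$ coordinates, and let $\varphi$ apply an activation $\varphi_i$ to coordinate $i$. The learning rule of [2] is

$$W\leftarrow W+\mu\,[I-\varphi(u)f^T]W,\qquad V\leftarrow V-\rho\mu\,P\varphi(u)\boldsymbol c^T, \tag{1}$$

where $\rho$ is the ratio of the two learning rates. The *on-line rule* uses a new independent example at each step. The *averaged rule* replaces the increments by their expectations.

The stationary point of interest is $W^*=\Lambda\Pi A^{-1}$, $V^*=-W^*B$, where $\Pi$ is a permutation matrix. The diagonal matrix $\Lambda$ scales $e=\Lambda\Pi s$ so that $\mathbb E\varphi_i(e_i)e_i=1$. For this point to be admissible, the last $N-M$ rows of $W^*B$ must vanish, and we assume so throughout. Put

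$$\sigma_i^2=\mathbb Ee_i^2,\qquad \gamma_i=\mathbb E\varphi_i'(e_i),\qquad \beta_i=\mathbb E\varphi_i'(e_i)e_i^2,\qquad k_i=\gamma_i\sigma_i^2.$$

In the notation of [2], $k_i=1+\kappa_i$. The theorem of [2], whose proof assumes $\varphi_i'\ge0$, gives stability of the mean field if

$$k_i>0\ \text{ for all } i,\qquad k_ik_j>1\ \text{ for all } i\ne j. \tag{2}$$

## 3 Stability of ICA-FX in high dimensions

Write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms. The subscripts $a$ and $b$ refer to the groups of indices $\{1,\dots,M\}$ and $\{M+1,\dots,N\}$. For a vector $z$ that depends only on the class, $z_l$ is its value in class $l$, and $\|z\|_\infty=\max_l|z_l|$.

The coordinates of $\boldsymbol c$ satisfy a linear relation, so $V$ can be identified only through $V\boldsymbol c$. We therefore describe the error by

$$\theta=(E,v),\qquad E=W(W^*)^{-1}-I,\qquad v=(V-V^*)\boldsymbol c,\qquad \|\theta\|=\|E\|+\|v\|_\infty.$$

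> **(Problem statement)** Determine when $\theta=0$ is stable, how large a ball it attracts, and how many examples the on-line rule needs as $N$, $M$ and $N_c$ grow.

The class signal in the ideal features is $g=W^*B\boldsymbol c$, so that $W^*x=e+g$. Fix $K\ge1$ and assume the following.

- **(A1)** $|\varphi_i(0)|\le K$, $|\varphi_i'|\le K$, and $\varphi_i'$ is $K$-Lipschitz.
- **(A2)** $\mathbb Ee_i^6\le K$.
- **(A3)** $\|g\|_\infty\le K$ and $p_l\ge1/(KN_c)$.
- **(A4)** $1/K\le\rho\le K$.

Assumption (A1) covers $\tanh u$, and also the activations $u\pm\tanh u$ used in [2] when their signs are held fixed. It excludes the cubic activation.

Let $\Sigma=\operatorname{diag}(\sigma_i^2)$, $\Gamma=\operatorname{diag}(\gamma_i)$ and $G=\mathbb Egg^T$, with leading $M\times M$ blocks $\Sigma_a,\Gamma_a,G_a$. The stability condition **(S)** has three parts.

- **(S1)** $k_i>0$ and $1+\beta_i>0$ for all $i$.
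- **(S2)** $k_ik_j>1$ whenever $i\ne j$ belong to the same group.
- **(S3)** If $M\ge1$, then $\lambda k_j>1$ for all $j>M$, where $\lambda=\lambda_{\min}\big(\Gamma_a^{1/2}(\Sigma_a+G_a)\Gamma_a^{1/2}\big)$.

We say that (S) holds *with margin* $1/K$ if each left side exceeds its right side by at least $1/K$.

We also treat the *centred rule*. It replaces $\varphi(u)$ in (1) by $\varphi(u)-\varphi(u')$, where $u'$ is the output for a second independent example. Since $\mathbb Ef=0$ and $\mathbb E\boldsymbol c=0$, the mean field is unchanged. In the *symmetric case*, every $e_i$ has a symmetric law and every $\varphi_i$ is odd. Define

$$d=\begin{cases}N+MN_c\ell&\text{in the symmetric case, or for the centred rule},\\ N^2+MN_c\ell&\text{otherwise}.\end{cases}$$

Here $\ell=N_c$ in general, and $\ell=\log N_c$ if $\mathbb E\exp(|e_i|/K)\le2$ for all $i$.

**Theorem:** *Assume (A1)–(A4).*

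*(a) The derivative of the mean field at $\theta=0$ has real eigenvalues. They are all negative if and only if (S) holds.*

*Suppose further that (S) holds with margin $1/K$. There are constants $r,C>0$, depending only on $K$, such that the following statements hold for every initial error of norm at most $r$.*

*(b) The averaged rule with a constant rate $0<\mu\le1/C$ satisfies*
$$\|\theta_t\|\le Ce^{-\mu t/C}\|\theta_0\|.$$

*(c) Start the on-line rule at time $t_0$ with rates $\mu_t=\alpha/t$, where $\alpha\ge C$ and $t_0\ge C\alpha^2d$. There is an event $\Omega$, of probability at least $1-C\alpha\sqrt{d/t_0}$, on which $\theta_t\to0$. Moreover,*
$$\mathbb E\big[\|\theta_t\|\mathbf 1_\Omega\big]\le C\,\frac{t_0}{t}\,\|\theta_{t_0}\|+C\alpha\sqrt{\frac dt}\qquad(t\ge t_0).$$

*(d) Start the on-line rule at time $0$ with a constant rate $0<\mu\le1/(Cd)$. For each $t$ there is an event $\Omega_t$, of probability at least $1-C(1+\mu t)\sqrt{\mu d}$, such that*
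$$\mathbb E\big[\|\theta_t\|\mathbf 1_{\Omega_t}\big]\le Ce^{-\mu t/C}\|\theta_0\|+C\sqrt{\mu d}.$$

**Proof:** See Appendix A.

Note that $\lambda\ge\min_{i\le M}k_i$, so (2) and $\varphi_i'\ge0$ together imply (S). The matrix $G_a$ measures exactly how much stability the labels add.

In part (c), take $\alpha=C$ and let $t_0$ be a large multiple of $d/\delta^2$. By Markov's inequality, the error after $O(d/(\delta\varepsilon)^2)$ steps is below $\varepsilon$ with probability at least $1-\delta$. The rule needs no projection, clipping or orthogonalization.

## 4 Examples and lower bounds

### 4.1 Examples

Condition (S) is strictly weaker than the hypothesis of [2]. Take $N=2$, $M=1$, two Gaussian sources and $\varphi_i(u)=u$. Then $k_1=k_2=1$, so (2) fails. However, $\lambda=1+\mathbb E|g|^2$, so (S) holds whenever the class signal is nonzero.

A single $K$ can serve for all dimensions. Take Laplace sources and $\varphi_i(u)=u+\tanh u$. Each $e_i$ is Gaussian conditionally on a random variance $\zeta$, and Gaussian integration by parts gives

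$$k_i-1=-\operatorname{Cov}\big(\zeta,\ \mathbb E[\operatorname{sech}^2e_i\mid\zeta]\big)>0.$$

The inequality holds because the conditional expectation decreases in $\zeta$. Under (A3) and (A4), the theorem therefore applies to the original rule with $d=N+MN_c\log N_c$.

The operator norm in part (b) cannot be replaced by the largest row or column length. If every entry of $E$ is $-1/N$, all rows and columns have length $N^{-1/2}$. Yet $W$ is singular, and it remains singular under (1).

### 4.2 Lower bounds

**Proposition:** *(i) Consider equiprobable classes, sources with density $1/(\pi\cosh s)$, $\varphi_i=\tanh$ and $\rho=1$. Restrict attention to models in which the initial point $(W,V)=(I,0)$ has error at most $r$. For every estimator based on $t$ labelled examples, there is such a model in which its error is at least*
$$C^{-1}\min\big\{1,\sqrt{(N+MN_c)/t}\,\big\}$$
*with probability at least $1/4$. Here $K$, $r$ and $C$ are absolute constants.*

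*(ii) For the original rule in part (c), with the event $\Omega$ constructed in the proof,*
$$\limsup_{t\to\infty}\sqrt t\;\mathbb E\big[\|\theta_t\|\mathbf 1_\Omega\big]\ge C^{-1}\,\mathbb P(\Omega)\big(\sqrt N\,|\mathbb E\varphi(e)|-C\big),$$
*where $C$ depends only on $K$.*

**Proof:** See Appendix B.

Part (i) is a standard Fano bound, whose term in $N$ parallels [10]. It shows that $d=N+MN_c\log N_c$ is optimal apart from the logarithm, even with a warm start.

Part (ii) shows that the two cases in the definition of $d$ really differ. Suppose that the sources have a fixed common law and activation, with $\mathbb E\varphi_1(e_1)\ne0$. Then the error of the original rule is of order $N/\sqrt t$. For fixed $M$ and $N_c$, the centred rule has error $O(\sqrt{N/t})$, although the two rules have the same mean field.

## 5 Conclusions

We have determined exactly when the separating point of ICA-FX is linearly stable. Under (A1)–(A4) and a fixed margin, the same condition gives a basin of dimension-free radius and convergence of the on-line rule. With symmetry or centring, the number of examples needed from a warm start is linear in $N$, although $N^2$ weights are learned. The constants depend on the class separation and have not been optimized. Random initialization and repeated passes through one training set are not covered.

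## A Proof of the Theorem

Throughout, $C$ and the constants in $O(\cdot)$ depend only on $K$. Write $X\circ X$ and $\operatorname{abs}(X)$ for the entrywise square and the entrywise absolute value. Every row sum and column sum of $X\circ X$ is at most $\|X\|^2$. Hence, by Schur's test,

$$\operatorname{abs}(Y)\le X\circ X\ \text{ entrywise}\quad\Longrightarrow\quad\|Y\|\le\|X\|^2. \tag{A.1}$$

### A.1 Expansion of the mean field

For a function $z$ of the class, put $z^0=z-\mathbb Ez$ and $\|z\|_2^2=\mathbb E|z|^2$, and define $Rz=\mathbb E[z\boldsymbol c^T]\boldsymbol c$. Substituting the code gives

$$(Rz)_l=\frac{z_l^0}{1-p_l}-\sum_j\frac{p_jz_j^0}{1-p_j}.$$

By (A3), $1-p_l\ge1/(2K)$. Thus $R$ annihilates constants, and on centred functions it is self-adjoint with spectrum in $[1,2K]$. Since $p_l|z_l|\le\|z\|_2$, we also have

$$\|Rz\|_\infty\le C\|z\|_\infty,\qquad \|(R-I)z\|_\infty\le C\|z\|_2\ \text{ if }\mathbb Ez=0. \tag{A.2}$$

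The variable $v$ ranges over all centred functions of the class with $Pv=v$. Put $Z=I+E$ and $y=Eg+v$. Then $u=Ze+y$ and $f=Z(e+g)$. Rule (1) becomes $\theta\leftarrow\theta+\mu H(\theta)$, where

$$H(\theta)=\big(Z-\varphi(u)(Z^Tf)^T,\ -\rho R\chi\big),\qquad \chi_l=p_l^{-1}\mathbf 1\{\text{class}=l\}\,P\varphi(u). \tag{A.3}$$

The mean field is $h=\mathbb EH$. Define

$$L_0E=\Gamma E\Sigma+E^T+\operatorname{diag}\big((\beta_i-k_i)E_{ii}\big),$$
$$L\theta=\big(L_0E+\Gamma\,\mathbb E[yg^T],\ \rho RP\Gamma y\big).$$

Clearly $\|L\theta\|\le C\|\theta\|$.

**Lemma 1.** *If $\|\theta\|\le1$, then $\|h(\theta)+L\theta\|\le C\|\theta\|^2$.*

*Proof.* Put $\varepsilon=\|\theta\|$. The rows of $E$ have length at most $\varepsilon$, and $\|y\|_\infty\le C\varepsilon$. Hence $\mathbb E(u_i-e_i)^2\le C\varepsilon^2$ and $\mathbb E\varphi_i'(u_i)=\gamma_i+O(\varepsilon)$.

For $j\ne i$, the variable $u_i-E_{ij}e_j$ is independent of $e_j$. Expanding $\varphi_i$ around it gives

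$$\mathbb E\varphi_i(u_i)e_j=E_{ij}\sigma_j^2\,\mathbb E\varphi_i'(u_i-E_{ij}e_j)+O(E_{ij}^2)=E_{ij}\sigma_j^2\,\mathbb E\varphi_i'(u_i)+O(E_{ij}^2).$$

The variable $u_i-e_i-E_{ii}e_i$ is centred and independent of $e_i$. Expanding around $e_i$ therefore gives

$$\mathbb E\varphi_i(u_i)e_i=1+\beta_iE_{ii}+O(\varepsilon^2).$$

It follows that $\mathbb E\varphi(u)e^T-(I+L_0E-E^T)$ is a sum of three matrices. The first is $E\Sigma$ multiplied on the left by a diagonal matrix of norm $O(\varepsilon)$. The second is dominated entrywise by $C\,E\circ E$. The third is diagonal with entries $O(\varepsilon^2)$. By (A.1), the sum has operator norm $O(\varepsilon^2)$.

Next put $m=\mathbb E\varphi(Ze)$. For $0\le s\le1$ we have $\mathbb E\varphi_i'((Ze+sy_l)_i)=\gamma_i+O(\varepsilon)$. Integrating over $s$ gives

$$\big|\mathbb E[\varphi(u)\mid\text{class}=l]-m-\Gamma y_l\big|\le C\varepsilon|y_l|\le C\varepsilon^2. \tag{A.4}$$

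The vector $m$ may be long, but it does not depend on the class. It is annihilated by $R$, and it drops out of $\mathbb E\varphi(u)g^T$ because $\mathbb Eg=0$. This proves the claim for the second component of $h$. It also gives $\mathbb E\varphi(u)g^T=\Gamma\mathbb E[yg^T]+O(\varepsilon^2)$. Substituting both expansions in the first component, $\big(I-\mathbb E[\varphi(u)(e+g)^T]Z^T\big)Z$, completes the proof. ∎

### A.2 Proof of part (a)

By Lemma 1, the derivative of $h$ at $0$ is $-L$. Introduce the inner product

$$\langle\theta,\tilde\theta\rangle=\operatorname{tr}E^T\tilde E+\rho^{-1}\mathbb E[v^TR^{-1}\tilde v].$$

Then $\langle\theta,L\tilde\theta\rangle=\operatorname{tr}(E^TL_0\tilde E)+\mathbb E[y^T\Gamma\tilde y]$, which is symmetric in $\theta$ and $\tilde\theta$. Thus $L$ is self-adjoint.

Use $(E,Py)$ as coordinates in place of $(E,v)$. For $j>M$, let $U_j=(E_{1j},\dots,E_{Mj},E_{j1},\dots,E_{jM})^T$. Grouping the terms as in [2] gives

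$$\langle\theta,L\theta\rangle=\sum_i(1+\beta_i)E_{ii}^2+\sum_{\substack{i<j\\ \text{same group}}}\begin{pmatrix}E_{ij}\\E_{ji}\end{pmatrix}^{T}D_{ij}\begin{pmatrix}E_{ij}\\E_{ji}\end{pmatrix}+\sum_{j>M}U_j^TD_jU_j+\mathbb E[(Py)^T\Gamma Py],$$

where

$$D_{ij}=\begin{pmatrix}\gamma_i\sigma_j^2&1\\1&\gamma_j\sigma_i^2\end{pmatrix},\qquad D_j=\begin{pmatrix}\sigma_j^2\Gamma_a&I\\I&\gamma_j(\Sigma_a+G_a)\end{pmatrix}.$$

The terms involve disjoint sets of coordinates. A matrix $\begin{pmatrix}X&I\\I&Y\end{pmatrix}$ is positive definite exactly when $X,Y\succ0$ and $\lambda_{\min}(X^{1/2}YX^{1/2})>1$. This eigenvalue equals $k_ik_j$ for $D_{ij}$ and $\lambda k_j$ for $D_j$. Part (a) follows. ∎

From now on, (S) holds with margin $1/K$. Since $1=\mathbb E(\varphi_i(e_i)-\varphi_i(0))e_i\le K\sigma_i^2$, all the $\sigma_i^2$ and $\gamma_i$ lie in $[1/C,C]$. Each block matrix above dominates $\big(1-(1+1/K)^{-1/2}\big)\operatorname{diag}(X,Y)$. Also $\|v\|_2\le\|Py\|_2+K\|E\|_F$. Consequently there is $\nu_0>0$, depending only on $K$, such that

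$$D_{ij}\succeq\nu_0I,\qquad D_j\succeq\nu_0I,\qquad\langle\theta,L\theta\rangle\ge\nu_0\langle\theta,\theta\rangle. \tag{A.5}$$

### A.3 Decay in the operator norm

Inequality (A.5) gives decay in a Frobenius-type norm. Passing directly to $\|\cdot\|$ would lose a factor that grows with the dimension. The next lemma avoids this loss.

**Lemma 2.** *There is $\nu>0$, depending only on $K$, such that $\|e^{-tL}\theta\|\le Ce^{-4\nu t}\|\theta\|$ for all $t\ge0$.*

*Proof.* Divide each group into cells on which $\gamma_i$ and $\sigma_i^2$ vary by at most $\varepsilon$. At most $(C/\varepsilon)^2$ cells are needed. The number $\varepsilon$ will depend only on $K$. Since $g=Pg$, the equation $\dot\theta=-L\theta$ splits into three closed systems.

**(Case 1) The block $E_{bb}$.** Here $\dot E=-L_0E$. The diagonal entries decay at the rates $1+\beta_i\ge1/K$. Let $E^\circ$ be the off-diagonal part. Take two cells $\mathcal I,\mathcal J$, possibly equal, and fix $i\in\mathcal I$ and $j\in\mathcal J$ with $i\ne j$. If no such pair exists, the corresponding block of $E^\circ$ is zero. The matrices $X=E^\circ_{\mathcal{IJ}}$ and $Y=(E^\circ_{\mathcal{JI}})^T$ satisfy

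$$\dot X=-\Gamma_{\mathcal I}X\Sigma_{\mathcal J}-Y,\qquad\dot Y=-X-\Sigma_{\mathcal I}Y\Gamma_{\mathcal J}.$$

For the stacked matrix $U=\binom XY$, this gives

$$\|\dot U+(D_{ij}\otimes I)U\|\le C\varepsilon\|U\|,$$

where $C$ does not depend on $\varepsilon$. Take $C\varepsilon\le\nu_0/2$. Then (A.5) and Gronwall's inequality give $\|U(t)\|\le e^{-\nu_0t/2}\|U(0)\|$. Summing over the bounded number of pairs of cells proves the decay of $\|E_{bb}\|$. The same argument shows that $e^{-tL_0}$ decays in operator norm on the block $aa$.

**(Case 2) The blocks $E_{ab}$ and $E_{ba}$.** For a cell $\mathcal J$ of the second group, put $X=E_{a\mathcal J}$ and $Y=(E_{\mathcal Ja})^T$. Then

$$\dot X=-\Gamma_aX\Sigma_{\mathcal J}-Y,\qquad\dot Y=-X-(\Sigma_a+G_a)Y\Gamma_{\mathcal J}.$$

For any $j\in\mathcal J$, the stacked matrix satisfies $\|\dot U+D_jU\|\le C\varepsilon\|U\|$. We conclude as in Case 1.

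**(Case 3) The pair $(E_{aa},v)$.** Assume that the other blocks vanish, and put $\bar E(t)=e^{-tL_0}E(0)$. By Case 1, $\|\bar E(t)\|\le Ce^{-t/C}\|E(0)\|$. The difference $\tilde\theta=\theta-(\bar E,0)$ solves

$$\frac{d\tilde\theta}{dt}=-L\tilde\theta-(\Gamma\bar EG,\ \rho R\Gamma\bar Eg),\qquad\tilde\theta(0)=(0,v(0)).$$

We have $\|G\|_F\le\operatorname{tr}G\le K^2$. In the norm of the inner product, the forcing term is therefore at most $C\|\bar E\|$, and the initial value is at most $C\|v(0)\|_\infty$. By (A.5) and variation of constants,

$$\|E(t)\|+\|v(t)\|_2\le Ce^{-t/C}\|\theta(0)\|.$$

Finally,

$$\dot v=-\rho\Gamma v-\rho(R-I)\Gamma v-\rho R\Gamma Eg.$$

The first term contracts each $v_l$ at a rate of at least $1/C$. By (A.2), the other terms have supremum norm at most $C(\|v\|_2+\|E\|)$. A second use of variation of constants gives the decay of $\|v\|_\infty$. ∎

### A.4 The noise

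Away from the stationary point, the coordinates of $\varphi(u)$ are dependent. We first show that their quadratic forms still concentrate as they would for independent coordinates.

**Lemma 3.** *Let $e$ have any finite number of independent coordinates with $\mathbb Ee_j^6\le K$, and let $\|Y\|\le6$. Let $\psi$ act coordinatewise, with derivatives that are bounded by $K$ and $K$-Lipschitz. Suppose that $w=\psi(Ye)$ satisfies $|\mathbb Ew|\le K'$. Then, for every $Q\succeq0$,*

$$\mathbb Ew^TQw\le C\operatorname{tr}Q,\qquad\operatorname{Var}(w^TQw)\le C\|Q\|_F^2,$$

*where $C$ depends only on $K$ and $K'$.*

*Proof.* Let $z_j$ and $q_j$ be the $j$th columns of $Y$ and $Y\circ Y$. Put $J=\operatorname{diag}\psi'(Ye)$. Let $w^j$ and $J^j$ be obtained by setting $e_j=0$, and put $\delta_j=w-w^j$. Then $|\delta_j|\le C|e_j|$ and, entrywise,

$$\operatorname{abs}(\delta_j-e_jJ^jz_j)\le Ke_j^2q_j,\qquad\operatorname{abs}\big((J-J^j)z_j\big)\le K|e_j|q_j.$$

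Let $X$ be a matrix that depends only on the coordinates other than $e_j$. Using the two inequalities in turn, together with independence and the sixth moment bound, we get

$$\begin{aligned}\mathbb E(1+e_j^2)|X\delta_j|^2&\le C\,\mathbb E\big(|XJ^jz_j|^2+|\operatorname{abs}(X)q_j|^2\big)\\&\le C\,\mathbb E\big(|XJz_j|^2+|\operatorname{abs}(X)q_j|^2\big).\end{aligned}\tag{A.6}$$

For any single matrix $X$, (A.1) gives the pointwise bound

$$\sum_j\big(|XJz_j|^2+|\operatorname{abs}(X)q_j|^2\big)=\|XJY\|_F^2+\|\operatorname{abs}(X)(Y\circ Y)\|_F^2\le C\|X\|_F^2. \tag{A.7}$$

For deterministic $X$, it follows that

$$\sum_j\mathbb E(1+e_j^2)|X\delta_j|^2\le C\|X\|_F^2. \tag{A.8}$$

The Efron–Stein inequality [12, Theorem 3.1] states that $\operatorname{Var}F\le\sum_j\mathbb E(F-F^j)^2$ whenever each $F^j$ is a function of the coordinates other than $e_j$. Applied to the coordinates of $Xw$, it gives $\mathbb E|Xw|^2\le C\|X\|_F^2$. The choice $X=Q^{1/2}$ proves the first claim.

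For the second claim, write

$$w^TQw-(w^j)^TQw^j=2(Qw^j)^T\delta_j+\delta_j^TQ\delta_j.$$

Since $(\delta_j^TQ\delta_j)^2\le Ce_j^2|Q\delta_j|^2$, the last terms contribute at most $C\|Q\|_F^2$ by (A.8). For the first term, use (A.6) with $X=(Qw^j)^T$. The vectors $Jz_j$ and $q_j$ are bounded, so replacing $Qw^j$ by $Qw$ on the right side costs at most $C\mathbb E|Q\delta_j|^2$ and a constant factor. Now (A.7) and (A.8) give

$$\sum_j\mathbb E\big((Qw^j)^T\delta_j\big)^2\le C\mathbb E|Qw|^2+C\|Q\|_F^2\le C\|Q\|_F^2.$$

Another application of the Efron–Stein inequality completes the proof. ∎

General matrix martingale inequalities would now introduce a factor $\log N$. To avoid it we use the barrier method of Batson, Spielman and Srivastava [13], which Srivastava and Vershynin [14] applied to sample covariances. The form of the potential is that of Allen-Zhu, Liao and Orecchia [15]. Below, $\mathbb E_{k-1}$ denotes expectation given the past.

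**Lemma 4.** *Let $w_k\in\mathbb R^n$ be adapted. Suppose that their conditional laws satisfy*

$$\mathbb E_{k-1}(w_k^TQw_k-\operatorname{tr}Q)_+^2\le\|Q\|_F^2\qquad\text{for all }Q\succeq0. \tag{A.9}$$

*Then, for $T\ge n$ and an absolute constant $C$,*

$$\mathbb E\max_{t\le T}\Big\|\sum_{k=1}^t(w_kw_k^T-\mathbb E_{k-1}w_kw_k^T)\Big\|\le C\sqrt{nT}.$$

*Proof.* By (A.9), the conditional $L^2$ norm of $w_k^TQw_k$ is at most $2\operatorname{tr}Q$. In particular, $\mathbb E_{k-1}w_kw_k^T\preceq2I$. Put $\eta=4\sqrt T$. For symmetric $S$, define

$$\Psi(S)=\min_{x>\lambda_{\max}(S)}\big\{x+\eta^2\operatorname{tr}(xI-S)^{-1}\big\}.$$

Then $\Psi\ge\lambda_{\max}$, $\Psi(0)=2\eta\sqrt n$ and $\Psi(S+\Delta)\le\Psi(S)+\|\Delta\|$. At the minimizing $x$, the matrix $Q=\eta(xI-S)^{-1}$ satisfies $\operatorname{tr}Q^2=1$, so $\operatorname{tr}Q\le\sqrt n$.

Fix a sign. Put $w=w_k$ and $\Delta=\pm(ww^T-\mathbb E_{k-1}ww^T)$, and let $S$ be the sum of the earlier increments with this sign. We bound

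$$\zeta_k=\big(\Psi(S+\Delta)-\Psi(S)-\operatorname{tr}Q^2\Delta\big)_+.$$

Suppose first that $w^TQw\le2\sqrt T$. Then $X=Q^{1/2}\Delta Q^{1/2}/\eta$ has norm at most $1/2$. Hence $xI-S-\Delta\succ0$ and $(I-X)^{-1}\preceq I+X+2X^2$. Using the same $x$ in $\Psi(S+\Delta)$ gives

$$\zeta_k\le\frac2\eta\|Q\Delta Q^{1/2}\|_F^2\le\frac4\eta\big((w^TQ^2w)(w^TQw)+4\big).$$

By the Cauchy–Schwarz inequality, the right side has conditional mean at most $8\sqrt{n/T}$.

By (A.9), the opposite event has conditional probability at most $1/T$. On it,

$$\zeta_k\le2\|\Delta\|\le2\big(n+2+(|w|^2-n)_+\big).$$

Apply (A.9) with the identity matrix, followed by the Cauchy–Schwarz inequality. The contribution of this event is at most $2(n+2)/T+2\sqrt{n/T}$. Thus $\mathbb E\zeta_k\le C\sqrt{n/T}$.

The terms $\operatorname{tr}Q^2\Delta$ are martingale differences with variance at most $4$. Summing and using Doob's inequality bounds the expected maximum of $\Psi$ by $2\eta\sqrt n+4\sqrt T+C\sqrt{nT}$. The two signs together give the claim. ∎

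**Lemma 5.** *Let $\xi_k=H(\theta_k)-h(\theta_k)$ be the noise at step $k$. Let $\omega_k\in[0,1]$ be determined by the past, with $\omega_k=0$ when $\|\theta_k\|>1$. Over any $T\ge2d$ consecutive steps,*

$$\mathbb E\max_t\Big\|\sum_{k\le t}\omega_k\xi_k\Big\|\le C\sqrt{dT}.$$

*Proof.* Consider the first component of (A.3). Condition on the past and on the class, and put

$$w=\big(\varphi(u)-m,\ Z^Tf\big)\in\mathbb R^{2N},$$

with $m$ as in (A.4). This vector has the form in Lemma 3, with $Y=\binom{Z}{Z^TZ}$ and with the shifts absorbed in $\psi$. Its mean is bounded by (A.4) and (A3). Thus $\sqrt{\omega_k}\,w/C$ satisfies (A.9) in each class, and hence also after averaging over the class. The matrix $(\varphi(u)-m)(Z^Tf)^T$ is a block of $ww^T$. By Lemma 4, its contribution is at most $C\sqrt{NT}$.

The remaining term is $m(Z^Tf)^T$, and there are three cases.

- In the symmetric case, $m=0$.
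- For the centred rule, this term is replaced by $-(\varphi(u')-m)(Z^Tf)^T$. The preceding argument applies with the $2N$ sources of the two examples, after conditioning on both classes.
- Otherwise, it is a martingale difference with mean squared Frobenius norm at most $CN|m|^2\le CN^2$. Doob's inequality bounds its contribution by $CN\sqrt T$.

For the second component, (A.2) allows us to omit $R$. For each class $l$ we then have a martingale in $\mathbb R^M$ with increments $\omega_k(\chi_l-\mathbb E_{k-1}\chi_l)$. For either rule, their conditional second moments are at most $CM/p_l\le CMN_c$. Doob's inequality and summation over $l$ bound the expected square of the maximum by $CTMN_c^2$. This proves the lemma for $\ell=N_c$.

Now assume exponential tails. The rows of $Z$ have length at most $2$. By Bernstein's inequality, each $u_i$ has $L^n$ norm at most $Cn$, conditionally on the past and the class. By Minkowski's inequality, the $L^n$ norm of $|P\varphi(u)|$ is at most $Cn\sqrt M$ for $n\ge2$. The same holds for $u'$. The conditional $n$th moments of the lengths of the $T$ increments therefore sum to at most $\tfrac12n!\,s_1^2s_2^{\,n-2}$, where

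$$s_1^2=CTMN_c,\qquad s_2=C\sqrt M\,N_c.$$

Pinelis' inequality [16, Theorem 3.3] applies to a Hilbert space martingale with these bounds for all integers $n\ge2$. It shows that the maximal norm exceeds $x$ with probability at most $2\exp\big(-x^2/(2s_1^2+2s_2x)\big)$. Take a union bound over the classes and integrate in $x$. With $\ell=\log N_c$, the expected maximum is at most $C(s_1\sqrt\ell+s_2\ell)\le C\sqrt{dT}$. ∎

### A.5 Proof of parts (b), (c) and (d)

Define the norm $\|\theta\|_*=\sup_{s\ge0}e^{4\nu s}\|e^{-sL}\theta\|$. By Lemma 2, $\|\theta\|\le\|\theta\|_*\le C\|\theta\|$, and $e^{-\mu L}$ contracts this norm by the factor $e^{-4\nu\mu}$. Since $L$ is bounded,

$$\|(I-\mu L)\theta\|_*\le(1-2\nu\mu)\|\theta\|_*\qquad(0<\mu\le1/C).$$

By Lemma 1, there is $r_1\in(0,1]$, depending only on $K$, such that

$$\|h(\theta)+L\theta\|_*\le\nu\|\theta\|_*\qquad\text{if }\|\theta\|_*\le r_1.$$

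Choose $r$ so that $\|\theta\|\le r$ implies $\|\theta\|_*\le r_1/2$. Each averaged step then contracts $\|\cdot\|_*$ by the factor $1-\nu\mu$. This proves (b).

For the on-line rule we subtract the accumulated noise over successive intervals, as is usual in stochastic approximation [17]. Let $\tau$ be the first time at which $\|\theta_t\|_*>r_1$. Choose the endpoints of the intervals as follows:

- in (c), $t_n=2^nt_0$, with $\alpha\ge\max(1,1/\nu)$;
- in (d), $t_n=n\lceil1/(\nu\mu)\rceil$.

In both cases each interval has at least $2d$ steps, and $\prod_{t_n\le k<t_{n+1}}(1-\nu\mu_k)\le1/2$. On the $n$th interval put

$$S_t=\sum_{t_n\le k<t}\mu_k\xi_k\mathbf 1\{k<\tau\},\qquad X_n=\max_{t_n\le t\le t_{n+1}}\|S_t\|_*.$$

For $t<\tau$, the difference $\zeta_t=\theta_t-S_t$ satisfies

$$\zeta_{t+1}=(I-\mu_tL)\zeta_t-\mu_tLS_t+\mu_t\big(h(\theta_t)+L\theta_t\big).$$

Hence $\|\zeta_{t+1}\|_*\le(1-\nu\mu_t)\|\zeta_t\|_*+C\mu_tX_n$. Iterate this within each interval and then across the intervals. For a constant $C_1$ depending only on $K$, we obtain

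$$\|\theta_t\|_*\le2^{-n}\|\theta_{t_0}\|_*+C_1\sum_{j=0}^n2^{j-n}X_j\qquad\big(t_n\le t\le\min(t_{n+1},\tau)\big). \tag{A.10}$$

In particular, $\tau\le t_{n+1}$ forces $C_1\sum_{j\le n}X_j>r_1/2$. By Markov's inequality,

$$\mathbb P(\tau\le t_{n+1})\le C\sum_{j\le n}\mathbb EX_j. \tag{A.11}$$

In (c), Lemma 5 gives $\mathbb EX_j\le C\alpha\sqrt{d/t_j}$, which is summable. Take $\Omega=\{\tau=\infty\}$. The probability bound follows from (A.11). Since $X_j\to0$ almost surely, (A.10) gives convergence on $\Omega$. Taking expectations in (A.10), and using $\sum_{j\le n}2^{j-n}2^{-j/2}\le C2^{-n/2}$, gives the error bound.

In (d), Lemma 5 gives $\mathbb EX_j\le C\sqrt{\mu d}$. At most $C(1+\mu t)$ intervals meet $[0,t]$. Both claims follow from (A.10) and (A.11) with $\Omega_t=\{\tau>t\}$. ∎

## B Proof of the Proposition

**(i)** These sources have $\mathbb Ee_i\tanh e_i=1$, $k_i=\pi^2/8>1$ and $\beta_i>0$. The models below therefore satisfy all the assumptions with an absolute $K$. We use two families of models $x=(W^*)^{-1}(e-V^*\boldsymbol c)$, indexed by $z\in\mathbb R^n$.

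- In the first, $n=N-1$ and $V^*=0$. The matrix $W^*$ is the identity with its first row replaced by $(1,z^T)$.
- In the second, which is needed only if $M\ge1$, $n=M$ and $W^*=I$. The vector $V^*\boldsymbol c$ equals $(z,0)$ in class 1, $(-z,0)$ in class 2, and zero in the other classes.

We have $\mathbb E[\log\cosh(e_i+s)-\log\cosh e_i]\le s^2/2$. The Kullback–Leibler divergence of one example from the model $z=0$ is therefore at most $C|z|^2$ in the first family and $|z|^2/N_c$ in the second.

By comparison of volumes, the ball of radius $4\varepsilon$ contains $4^n$ points at mutual distances at least $\varepsilon$. Take $\varepsilon^2=C^{-1}\min\{1,(N-1)/t\}$ in the first family and $\varepsilon^2=C^{-1}\min\{1,MN_c/t\}$ in the second. For large $C$, we have $4\varepsilon\le r$, and the divergence of $t$ examples is at most $\frac14n\log4$. By Fano's inequality, every test between these points errs at one of them with probability at least

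$$1-\frac{\frac14n\log4+\log2}{n\log4}\ge\frac14.$$

Since $\|W^*\|\le2$, an estimate with error below $\varepsilon/4$ would identify the point. The larger of the two values of $\varepsilon$ gives the claim.

**(ii)** Fix the model, put $m^*=\mathbb E\varphi(e)$, and assume that $m^*\ne0$. Let $t=t_n\to\infty$. On $\Omega$, the noise accumulated over the $n$th interval is

$$S_{2t}=\theta_{2t}-\theta_t-\sum_{t\le k<2t}\mu_kh(\theta_k).$$

Since $\|h(\theta_k)\|\le C\|\theta_k\|$ on $\Omega$,

$$\limsup_n\sqrt t\,\mathbb E\big[\|S_{2t}\|\mathbf 1_\Omega\big]\le C\alpha\limsup_k\sqrt k\,\mathbb E\big[\|\theta_k\|\mathbf 1_\Omega\big]. \tag{B.1}$$

Let $\xi_k^*$ be the noise that the $k$th example produces at $\theta=0$. Replacing $\xi_k$ by $\xi_k^*$ in $S_{2t}$ changes it by a martingale sum. The mean square of this sum is at most a model-dependent constant times

$$\sum_{t\le k<2t}\mu_k^2\,\mathbb E\big[\|\theta_k\|^2\mathbf 1\{k<\tau\}\big],$$

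which is $o(1/t)$ by dominated convergence.

Put $z=m^*/|m^*|$, and multiply the matrix component of $\sqrt t\sum_{t\le k<2t}\mu_k\xi_k^*$ on the left by $z^T$. The resulting vector is bounded in $L^2$. By the central limit theorem, it converges in law to a centred Gaussian vector $\Xi$ with covariance

$$\tfrac12\alpha^2\operatorname{Cov}\big((z^T\varphi(e))(e+g)\big).$$

It is also independent of the event $\{\tau>t\}$, and these events decrease to $\Omega$. Hence the left side of (B.1) is at least $\mathbb P(\Omega)\mathbb E|\Xi|$. Since $\mathbb E|\Xi|^4\le3(\mathbb E|\Xi|^2)^2$, Hölder's inequality gives $\mathbb E|\Xi|\ge(\mathbb E|\Xi|^2/3)^{1/2}$.

Finally, the covariance of the $j$th coordinate of $(z^T\varphi(e))(e+g)$ with $e_j$ is

$$|m^*|\sigma_j^2+z_j\operatorname{Cov}\big(\varphi_j(e_j),e_j^2\big).$$

That coordinate therefore has standard deviation at least $|m^*|\sigma_j-C|z_j|$. Taking the Euclidean norm over $j$ gives

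$$(\mathbb E|\Xi|^2)^{1/2}\ge\frac{\alpha}{\sqrt2}\big(|m^*|\sqrt{N/K}-C\big).$$

Together with (B.1), this proves (ii). ∎
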